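\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Sharp worst-case error bounds for covariance estimation\\ with VC-dimension}
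\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the extreme points of the dual ball of a norm have VC dimension at most $V$, the median-of-means (MOM) method estimates a mean from $N\gtrsim V$ samples at the rate $\sqrt{V/N}$, in units of the weak standard deviation. We show that no estimator has the analogous guarantee for the covariance matrix, and we find the correct rate. Let $V$ and $N/V$ exceed a universal constant, and put $\Lambda=\min\{V,\log(eN/V)\}$. In the worst case over such norms, the minimax error is of order $\sigma\sqrt{V\log(e\Lambda)/N}$ when the error and the weak variance $\sigma^2$ of the squared marginals are measured over the whole dual ball. It is of order $\sigma\sqrt{V\Lambda/N}$ when both are measured over the extreme points only. MOM estimators attain both rates without norm equivalence, and they tolerate a small fraction of adversarial contamination.
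\end{abstract}

\section{Introduction}

The median-of-means (MOM) principle gives mean estimators with sub-Gaussian deviations under a second moment assumption. For a general norm, Lugosi and Mendelson \cite{LM} and Depersin and Lecu\'e \cite{DL} bounded the error by a Rademacher complexity. Depersin \cite{Dep} replaced this complexity by a combinatorial one. Let $\B^*$ be the dual unit ball, let $\B_0^*$ be the set of its extreme points, and suppose that $\VC(\B_0^*)\le V$. Given $N$ samples, an $\varepsilon$ fraction of which is contaminated, his estimator satisfies
\begin{equation}\label{eq:mean}
\|\widehat\mu-\mu\|\lesssim \sup_{u\in\B_0^*}\big(\Var\ip uY\big)^{1/2}\left(\sqrt{\frac VN}+\sqrt{\frac{\log(1/\delta)}N}+\sqrt\varepsilon\right)
\end{equation}
with probability at least $1-\delta$, provided that the sum in brackets is below a small constant. Smaller samples behave differently, as Aden-Ali et al.\ \cite{ACHLZ} showed for $\ell_p$ norms.

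For the covariance matrix $\Sigma$ in the Euclidean operator norm, dimension-free bounds under $L_4$--$L_2$ norm equivalence are due to Mendelson and Zhivotovskiy \cite{MZ}, Abdalla and Zhivotovskiy \cite{AZ}, and Oliveira and Rico \cite{OR}. In general norms, Koltchinskii and Lounici \cite{KLo} treated Gaussian data. Bartl and Mendelson \cite{BM} treated arbitrary sets of directions, assuming norm equivalence and approximate knowledge of the $L_2$ distances.

Without norm equivalence, Depersin \cite{Dep} obtained the Euclidean rate $\sigma\sqrt{d/N}$, where $\sigma^2$ is the largest variance of $\ip uY^2$ over unit vectors $u$. Wang, Chen, Wang and Zhang \cite[Theorem 2]{WCWZ} wrote this bound in the form of \eqref{eq:mean}:
\begin{equation}\label{eq:cov}
\|\widehat\Sigma-\Sigma\|\lesssim\sigma\left(\sqrt{\frac{\VC(\B_0^*)}N}+\sqrt{\frac{\log(1/\delta)}N}+\sqrt\varepsilon\right).
\end{equation}
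Their proof applies the argument for the mean to $Y\otimes Y$ and uses the inequality
\begin{equation}\label{eq:tensor}
\VC(\{u\otimes u:u\in\B_0^*\})\lesssim\VC(\B_0^*).
\end{equation}
They work with norms induced by an inner product. For these $\VC(\B_0^*)=d$, and \eqref{eq:tensor} is true.

\paragraph{Motivation.}
The bound \eqref{eq:mean} is most useful when $V$ is much smaller than $d$, which requires a non-Euclidean norm. The natural improvement of \cite{WCWZ} is therefore to prove \eqref{eq:cov} for every norm. We ask whether this is possible, with any estimator, and if not, what must replace $\VC(\B_0^*)$.

\paragraph{Our contributions.}
For a general norm, the error and $\sigma$ can be measured either over $\B^*$ or over $\B_0^*$. We settle both cases. Assume that $V$ and $N/V$ exceed a universal constant, and set
\begin{equation}\label{eq:Gamma}
\Lambda=V\wedge\log(eN/V),\qquad \Gamma_{\op}=V\log(e\Lambda),\qquad \Gamma_{\ext}=V\Lambda .
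\end{equation}
\begin{itemize}
\item We construct norms with $\VC(\B_0^*)\le V$ for which every estimator has worst-case error at least $c\sigma\sqrt{\Gamma_{\op}/N}$ in the first case, and $c\sigma\sqrt{\Gamma_{\ext}/N}$ in the second. For large $N$ the complexity is thus $V\log V$ or $V^2$, rather than $V$.
\item We prove that MOM estimators attain these two rates for every norm with $\VC(\B_0^*)\le V$. The confidence and contamination terms of \eqref{eq:cov} are unchanged.
\item We show that \eqref{eq:tensor} can fail exponentially. In its place we prove a bound on the $\ell_4$ entropy of a set of VC dimension $V$, in which $V$ is multiplied only by the iterated logarithm of the size of the envelope.
\end{itemize}

Section \ref{sec:pre} contains the definitions. Section \ref{sec:low} states the lower bounds, Section \ref{sec:ent} the entropy bound, and Section \ref{sec:up} the matching upper bounds. The proofs are in the Appendix.

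\section{Preliminary}\label{sec:pre}

\subsection{Notation}
The letters $c,C$ denote positive universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide only such constants. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_p$ for the $\ell_p$ norm, and $[A,U]=\operatorname{Tr}(A^TU)$. To \emph{clip} a number $x$ at level $b$ is to replace it by $\bar x=(-b)\vee(x\wedge b)$. Vectors and functions are clipped pointwise.

The random vector $Y\in\R^d$ is centred, with finite fourth moments and non-degenerate covariance $\Sigma$. Given an arbitrary norm on $\R^d$, define
\begin{align*}
\|A\|_{\op}&=\sup_{u\in\B^*}|u^TAu|, & \sigma_{\op}^2&=\sup_{u\in\B^*}\Var\big(\ip uY^2\big),\\
\|A\|_{\ext}&=\sup_{u\in\B_0^*}|u^TAu|, & \sigma_{\ext}^2&=\sup_{u\in\B_0^*}\Var\big(\ip uY^2\big).
\end{align*}
For symmetric $A$, $\|A\|_{\op}$ is within a factor $2$ of the norm of $A$ as an operator from the dual space to the original space. The pair $(\|\cdot\|_{\ext},\sigma_{\ext})$ is the one that appears in the proof of \eqref{eq:cov} in \cite{WCWZ}. The two pairs coincide for the Euclidean norm. The symbol $\bullet$ stands for either $\op$ or $\ext$.

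\subsection{VC dimension}
\begin{definition}
The \emph{pattern} of $u\in\R^d$ on $x_1,\dots,x_n\in\R^d$ is $(\one_{\ip{x_i}u\ge0})_{i\le n}$. For $\cC\subset\R^d$, $\VC(\cC)$ is the largest $n$ such that the elements of $\cC$ have all $2^n$ patterns on some $x_1,\dots,x_n$.
\end{definition}
This is the definition used in \cite{Dep,WCWZ}. It does not increase when $\cC$ is replaced by a subset or a linear image. The \emph{pseudo-dimension} of a class of real functions $g$ is the VC dimension of the family of sets $\{(y,t):g(y)>t\}$. It is unchanged by $g\mapsto-g$. It does not increase under $g(y)\mapsto\phi_y(g(y))$ if each $\phi_y$ is continuous and non-decreasing.

\subsection{Contamination model}
Let $Y_1,\dots,Y_N$ be independent copies of $Y$. An adversary inspects them and changes at most $\varepsilon N$ of them. We observe the resulting vectors $X_1,\dots,X_N$.

\subsection{Median of means}
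Fix $K\le N$ disjoint blocks $B_1,\dots,B_K\subset[N]$ of size $m=\lfloor N/K\rfloor$, and let $M_k=m^{-1}\sum_{i\in B_k}X_i\otimes X_i$. Put
\[
T_{\ext}=\{u\otimes u:u\in\B_0^*\},\qquad T_{\op}=\{u\otimes v:u,v\in\B_0^*\}.
\]
\begin{definition}
The estimator $\widehat\Sigma_\bullet$ is a symmetric matrix $A$ that minimizes
\[
\sup_{U\in T_\bullet}\big|\Med\big([M_k,U]:k\in[K]\big)-[A,U]\big| .
\]
\end{definition}
The minimum is attained, since it is the distance from a bounded function on $T_\bullet$ to a finite-dimensional space. The estimator $\widehat\Sigma_{\ext}$ is essentially that of \cite{Dep,WCWZ}.

\section{Lower bounds}\label{sec:low}

We first note that the route through \eqref{eq:tensor} is closed.

\begin{proposition}\label{prop:tensor}
For every $n\ge2$ there is a norm on $\R^{n+2}$ with $\VC(\B_0^*)\lesssim\log n$ and $\VC(T_{\ext})\ge n$.
\end{proposition}

This example rests on arbitrarily small perturbations, so it gives no statistical lower bound. The next theorem needs a different construction.

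\begin{theorem}\label{thm:low}
Let $\bullet\in\{\op,\ext\}$, $V\ge C$ and $N\ge CV$. There exist a norm with $\VC(\B_0^*)\le V$, on a space of dimension at most $N$, and a finite family $\mathcal P$ of symmetric, finitely supported distributions with $\sigma_\bullet\le1$, such that every estimator $\widehat\Sigma$ based on $N$ uncontaminated samples satisfies
\[
\max_{P\in\mathcal P}\ \PP_P\left(\|\widehat\Sigma-\Sigma\|_\bullet\ge c\sqrt{\frac{\Gamma_\bullet}N}\right)\ge\frac34 .
\]
For $N\ge V2^V$ the norm can be chosen independently of $N$.
\end{theorem}

The dual ball is the symmetric convex hull of vectors indexed by the leaves of a tree with branching number $2^{cV}$. Along each branch a set of active coordinates shrinks at random, and a coordinate receives a random sign when it leaves the active set. Roughly speaking, hyperplanes can resolve only a bounded number of consecutive levels of the tree, so the VC dimension stays of order $V$. Squaring erases the signs and reveals all levels at once. The depth of the tree is of order $\Gamma_\bullet/V$.

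\begin{remark}
The ratio $\Gamma_\bullet/V$ is unbounded, so \eqref{eq:cov} does not extend to general norms in either sense. By the last sentence of the theorem, the loss persists for a fixed norm as $N\to\infty$. For the same norm, \eqref{eq:mean} estimates the mean with no such loss.
\end{remark}

\section{Entropy in \texorpdfstring{$\ell_4$}{l4}}\label{sec:ent}

Suppose that a class of pseudo-dimension $V$ lies in the unit ball of $\ell_4$ and has an envelope of norm $A^{1/4}$. The classical bound on its entropy at a fixed scale is $V\log A$; see Proposition \ref{prop:facts}(2). The condition $\VC(\cC)\le V$ concerns all linear combinations of the coordinates, and it yields more.

\begin{theorem}\label{thm:ent}
Let $\cC\subset\R^N$ satisfy $\VC(\cC)\le V$, where $V\ge1$. Let $\bar u$ denote $u$ clipped at a fixed level $b>0$. Suppose that, for some $A\ge16$,
\[
\sup_{u\in\cC}\sum_{i=1}^N\bar u_i^4\le1,\qquad \sum_{i=1}^N\sup_{u\in\cC}\bar u_i^4\le A .
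\]
Then, for $0<\eta<1$, every subset of $\{\bar u:u\in\cC\}$ that is $\eta$-separated in $\ell_4$ has log-cardinality at most
\[
C\,(V\log\log A+\log A)\log^2(e/\eta).
\]
\end{theorem}

In our application $\log A\lesssim\Lambda\le V$, so the first term dominates.

\section{Covariance estimation}\label{sec:up}

\begin{theorem}\label{thm:up}
Let $\bullet\in\{\op,\ext\}$ and $1\le V\le N$, and consider any norm with $\VC(\B_0^*)\le V$. If $C(\Gamma_\bullet\vee\varepsilon N)\le K\le N$, then, with probability at least $1-e^{-K/8}$,
\[
\|\widehat\Sigma_\bullet-\Sigma\|_\bullet\lesssim\sigma_\bullet\sqrt{\frac KN}.
\]
\end{theorem}

For a given norm, the \emph{minimax error} is the infimum of those $r$ for which some estimator satisfies $\PP(\|\widehat\Sigma-\Sigma\|_\bullet>r)\le\delta$ for all distributions with $\sigma_\bullet\le1$ and all adversaries. Let $\mathcal R_\bullet(V,N,\delta,\varepsilon)$ be its supremum over all dimensions and all norms with $\VC(\B_0^*)\le V$.

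\begin{corollary}\label{cor}
If $V\ge C$, $N\ge CV$, $\delta\in[e^{-cN},1/4]$ and $0\le\varepsilon\le c$, then
\[
\mathcal R_\bullet(V,N,\delta,\varepsilon)\asymp\sqrt{\frac{\Gamma_\bullet}N}+\sqrt{\frac{\log(1/\delta)}N}+\sqrt\varepsilon .
\]
\end{corollary}

\begin{remark}
The logarithm in the upper bound for $\bullet=\ext$ is of the kind found in maximal inequalities for VC-type classes \cite{GK}, and that part of our proof uses standard tools. The main new points are the two lower bounds and the upper bound with an iterated logarithm.
\end{remark}

\section{Discussion}

Corollary \ref{cor} identifies, up to constants, the best bound of the form \eqref{eq:cov} that depends on the norm only through $\VC(\B_0^*)$. It is a worst-case statement. Particular norms can be easier, as the Euclidean norm is, and we do not determine the minimax rate of each individual norm. We have not optimized the constants, some of which are very large. Nor do we address computation.

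\appendix
\section{Appendix: Lemmas and Technical Proofs}

We use symmetrization, contraction, Dudley's entropy integral, the bounded difference inequality, Fano's inequality and the variational formula for relative entropy in their usual forms \cite{BLM,Ver}. We also need the following known results, in which $V\ge1$.

\begin{proposition}\label{prop:facts}
\begin{enumerate}
\item (Sauer, Shelah, Pajor \cite{Paj}.) A subset of $\{0,1\}^n$ has at most as many elements as there are sets $I\subset[n]$ that it shatters. Hence a set of VC dimension at most $V$ has at most $\sum_{i\le V}\binom ni$ patterns on $n$ points. This sum is at most $(n+1)^V$, and at most $(en/V)^V$ if $n\ge V$. It is also at most $z^{-V}(1+z)^n\le3^V2^{n/2}$, where $z=\sqrt2-1$.
\item (Haussler \cite{Hau}; see \cite[Theorem 2.6.7]{vdVW}.) Let $\cH\subset\R^N$, viewed as a class of functions on $[N]$, have pseudo-dimension at most $V$ and envelope $H$. For $0<\eta<1$, a subset that is $\eta\|H\|_4$-separated in $\ell_4$ has at most $(2/\eta)^{CV}$ elements.
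\item (\cite[Section 8.3]{Ver}.) For i.i.d.\ $Z_1,\dots,Z_K$ and a family of sets $F$ of VC dimension at most $V$, $\E\sup_F|\sum_k(\one_F(Z_k)-\PP(Z_1\in F))|\lesssim\sqrt{VK}$.
\item (\cite[Corollary 2.4]{RV}.) Let $B$ be a matrix with Frobenius norm $\|B\|_F$ and spectral norm at most $1$, and let $s$ be a uniform sign vector. For every $y$, $\PP(\|Bs-y\|_2<\|B\|_F/2)\le2\exp(-c\|B\|_F^2)$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:pdim}
Let $\cC\subset\R^d$ satisfy $\VC(\cC)\le V$, where $V\ge1$. If $\cC$ spans $\R^d$, then $d<2^{V+1}$. The two classes
\[
y\mapsto\lambda(\ip uy-a),\qquad y\mapsto\lambda(|\ip uy|-a)\qquad(u\in\cC,\ a\in\R,\ \lambda>0)
\]
have pseudo-dimension at most $CV$.
\end{lemma}

\begin{proof}
A linear functional can take arbitrary values on a basis. So a basis has all patterns on suitable $\lfloor\log_2d\rfloor$ points, which proves the first claim.

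Let $G_\cC(n)$ be the largest number of sign vectors in $\{-1,0,1\}^n$ that $n$ linear functionals take on $\cC$. Considering patterns on the points $\pm x_i$ gives $G_\cC(n)\le(2en/V)^V$ for $n\ge V$. We claim that $G_{\cC\times\R}(n)\le3nG_\cC(n)$ for every set $\cC$. Consider functionals $\ip{x_i}u+t_ia$, where we may assume that some $t_i\ne0$. Given $(u,a)$, choose $j$ with $t_j\neq0$ such that $a'=-\ip{x_j}u/t_j$ is closest to $a$. The signs at $(u,a)$ are determined by the sign of $a-a'$ and the signs at $(u,a')$. The latter are the signs of $\ip{x_i-(t_i/t_j)x_j}u$, and the claim follows.

In either class, whether a function exceeds $t_i$ at $y_i$ is determined by the signs of $\pm\ip u{y_i}-a-t_i\lambda^{-1}$. These expressions are linear in $(u,a,\lambda^{-1})\in\cC\times\R^2$. If $n\ge V$ pairs $(y_i,t_i)$ are shattered, then $2^n\le36n^2(4en/V)^V$, so $n\lesssim V$.
\end{proof}

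\subsection{Proof of Proposition \ref{prop:tensor}}

Let $d=n+2$, and assign distinct numbers $t_\omega\in[1,2]$ to the vectors $\omega\in\{-1,1\}^n$. For small $\eta>0$, define $u(\omega)=(u_0,\dots,u_{n+1})$ by
\[
u_0=1,\qquad u_1=t_\omega,\qquad u_{i+1}=t_\omega u_i+\eta\omega_i\quad(i\in[n]).
\]
Then $u_0u_{i+1}-u_1u_i=\eta\omega_i$, so the matrices $u(\omega)\otimes u(\omega)$ have all patterns on $n$ points.

Order the vectors by $t_\omega$. For $\eta=0$, any $d$ of them have a positive Vandermonde determinant, and these determinants stay positive for small $\eta$. By Cramer's rule, the linear relation among any $d+1$ of them has nonzero coefficients of alternating sign. Hence, for every $x$, the sequence $\one_{\ip x{u(\omega)}\ge0}$ changes value at most $d-1$ times. The vectors $\pm u(\omega)/\|u(\omega)\|_2$ therefore have at most $2kd$ patterns on $k$ points, and their VC dimension is $O(\log n)$. They span $\R^d$ and lie on the Euclidean sphere, so they are the extreme points of a dual ball.\qed

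\subsection{Proof of Theorem \ref{thm:low}}

Let $C_1$ and $\lambda$ be large universal integers, fixed below. Put $W=\lfloor V/C_1\rfloor$ and $n=C_1W\le V$. By the assumptions of the theorem, $W$ and $N/W$ may be taken larger than any given constant. For an integer $L\ge1$ set $a_L=1000L$, and define sizes $a_\ell$ and heights $h_\ell$, $0\le\ell\le L$, by
\begin{align*}
\text{case }\ext:&\qquad a_{\ell-1}=\lambda^4a_\ell,\qquad h_0=\dots=h_{L-1}=1,\quad h_L=0;\\
\text{case }\op:&\qquad a_{\ell-1}=a_\ell^9,\qquad\quad h_\ell=a_\ell^{-1/3}.
\end{align*}
Thus $a_0=1000L\lambda^{4L}$ in the first case and $a_0=(1000L)^{9^L}$ in the second. Take the largest $L$ with $a_0\le2^W\wedge(N/W)$. Then
\begin{equation}\label{eq:L}
1\le L\le W,\qquad WL\gtrsim\Gamma_\bullet,
\end{equation}
and $L$ does not depend on $N$ once $N\ge V2^V$. Put $d=Wa_0\le N$ and $\rho_\ell=a_\ell/a_{\ell-1}\le1/32$.

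Consider the rooted tree of depth $L$ in which every internal node has $2^W$ children. Write $v^-$ for the parent of $v$, and $\theta|\ell$ for the node of depth $\ell$ on the path to a leaf $\theta$. Attach the set $[d]$ to the root. Each node $v$ of depth $\ell\ge1$ independently draws a uniform sign vector and a subset of $[d]$ that contains each point independently with probability $\rho_\ell$. Let $D_v$ be the intersection of this subset with $D_{v^-}$. Let $s_v\in\R^d$ equal the sign vector on $D_{v^-}\setminus D_v$, and zero elsewhere. Define
\[
u_\theta=\sum_{\ell=1}^Lh_{\ell-1}s_{\theta|\ell}+h_L\one_{D_\theta},\qquad \cC=\{\pm u_\theta:\theta\text{ a leaf}\}.
\]
The summands of $u_\theta$ have disjoint supports.

\begin{lemma}\label{lem:tree}
With positive probability, $\VC(\cC)<n$ and
\begin{equation}\label{eq:reg}
Wa_\ell/2\le|D_v|\le2Wa_\ell,\qquad|D_\theta\cap D_{\theta'}|\le Wa_L/4
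\end{equation}
for all $\ell$, all nodes $v$ of depth $\ell$, and all leaves $\theta\ne\theta'$.
\end{lemma}

\begin{proof}
The size $|D_v|$ is binomial with mean $Wa_\ell\ge1000WL$. The size of the intersection is binomial with mean at most $Wa_L/32$. There are $2^{WL}$ leaves, so Chernoff's bounds give \eqref{eq:reg} with probability at least $1/2$.

Fix $x_1,\dots,x_n\in\R^d$. The \emph{patterns of a node} $v$ are the patterns on these points of the vectors $u_\theta$, where $\theta$ runs over the leaves of the subtree rooted at $v$.

\medskip\noindent\emph{Step 1: a condition that prevents shattering.}
Suppose that a finite set $Z\subset\R^k$ realizes all vectors $(\one_{z_i\ge0})_{i\le k}$, and let $\alpha\neq0$. Choose $z,z'\in Z$ such that $z_i<0$ exactly when $\alpha_i>0$, and $z_i'<0$ exactly when $\alpha_i<0$. Then $\ip\alpha z\le0\le\ip\alpha{z'}$, and at least one inequality is strict. So $Z$ lies in no affine hyperplane, and its convex hull contains $0$.

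Let $v$ have depth $\ell\ge1$, write $h=h_{\ell-1}$ and $\rho=\rho_\ell$, and condition on the strict ancestors of $v$. For the leaves $\theta$ below $v$,
\[
u_\theta=z+hs_v+\xi_\theta,
\]
where $z$ is fixed and $\xi_\theta$ is supported on $D_v$. Let $I\subset[n]$ have size $k\ge n/3$. Let $X_I$ be the matrix with rows $x_i$, $i\in I$, and let $X_I'$ be obtained by setting its columns outside $D_{v^-}$ to zero. If $X_I'$ has rank less than $k$, the points $X_Iu_\theta$ lie in an affine hyperplane, and the patterns of $v$ do not shatter $I$.

Otherwise, choose an invertible $R$ such that $\Phi=RX_I'$ has orthonormal rows. With $y=RX_Iz$,
\[
RX_Iu_\theta=y+h\Phi s_v+\Phi\xi_\theta .
\]
Let $\phi_j$ be the columns of $\Phi$, and $S=\sum_{j\in D_v}\phi_j\phi_j^T$. Let $\pi$ be the orthogonal projection onto the span of the eigenvectors of $S$ with eigenvalue at most $16\rho$. Call $I$ \emph{exposed} if $\|\pi(y+h\Phi s_v)\|_2<h\sqrt k/4$. If $I$ is not exposed and
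\begin{equation}\label{eq:small}
\|\pi\Phi\xi_\theta\|_2<h\sqrt k/4\quad\text{for all leaves $\theta$ below $v$},
\end{equation}
then $0$ is not in the convex hull of the points $RX_Iu_\theta$. Again $I$ is not shattered.

\medskip\noindent\emph{Step 2: few sets are exposed.}
The determinant of $\mathrm{Id}+S/\rho$ is affine in each of the independent variables $\one_{j\in D_v}$. Its expectation is therefore $\det(2\,\mathrm{Id})=2^k$, and it is at most $4^k$ with probability at least $1-2^{-k}$. In that case fewer than $k/2$ eigenvalues of $S$ exceed $16\rho$. The matrix formed by the columns of $\pi\Phi$ in $D_{v^-}\setminus D_v$ then has spectral norm at most $1$ and squared Frobenius norm
\[
\operatorname{Tr}\big(\pi(\mathrm{Id}-S)\big)\ge(1-16\rho)k/2\ge k/4 .
\]
Apply Proposition \ref{prop:facts}(4) conditionally on $D_v$. It follows that $I$ is exposed with probability at most $3e^{-c_0k}$, where $c_0>0$ is universal.

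Put $c_1=(c_0/12)\wedge(1/18)$ and $C_1=\lceil5/c_1\rceil$. Call $v$ \emph{crowded} if more than $2^ne^{-c_1n}$ sets are exposed. By Markov's inequality, this has conditional probability at most $3e^{-3c_1n}\le e^{-2c_1n}$.

\medskip\noindent\emph{Step 3: the lower levels contribute little.}
In case $\op$, \eqref{eq:small} follows from \eqref{eq:reg}. Indeed, $\rho=a_\ell^{-8}$, $h=a_\ell^{-3}$ and $\|\xi_\theta\|_\infty\le1$, so
\[
\|\pi\Phi\xi_\theta\|_2\le4\sqrt\rho\,\sqrt{2Wa_\ell}=4h\sqrt{2W/a_\ell}<h\sqrt k/4 .
\]

In case $\ext$, take for each $I$ as above a $1/2$-net of the sphere of $\R^k$ with at most $5^k$ points. Call the images of these points under $\Phi^T$ the \emph{test vectors} of $v$. In total there are at most $6^n$ of them. They are unit vectors supported on $D_{v^-}$, and they are determined by the strict ancestors of $v$.

Let $\beta=10^{-3}$. For a test vector $x$ put $H_t=\{j:|x_j|>\lambda^{-t}/\sqrt n\}$, so that $|H_t|\le n\lambda^{2t}$. For a fixed downward path $v=v_1,\dots,v_t$ consider the events
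\begin{equation}\label{eq:events}
|H_t\cap D_{v_t}|>\beta n,\qquad\qquad t\ge2\ \text{ and }\ \Big|\sum_{j\notin H_{t-1}}x_js_{v_t}(j)\Big|>2^{-t}\beta\sqrt n .
\end{equation}
The first quantity is binomial with mean at most $n\lambda^{-2t}$, so the first event has probability at most $(e\lambda^{-2t}/\beta)^{\beta n}$. In the second event the $s_{v_t}(j)$ are independent and symmetric, and each is nonzero with probability at most $\lambda^{-4(t-1)}$. Since $\cosh w\le1+w^2$ for $|w|\le1$, the moment generating function of the sum at $\lambda^{t-1}\sqrt n$ is at most $e^n$. So the second event has probability at most $2\exp(n-2^{-t}\lambda^{t-1}\beta n)$. Fix $\lambda$ so large that both probabilities are at most $e^{-4nt}$ for every $t$. Then the probability that an event in \eqref{eq:events} occurs for some test vector is at most $e^{-nt}$.

Suppose that none of these events occurs on any path starting at $v$. If $v_1,\dots,v_T=\theta$ is the path to a leaf, then $\xi_\theta=\sum_{t=2}^Ts_{v_t}$. In $\ip x{\xi_\theta}$, the terms $x_js_{v_t}(j)$ with $j\notin H_{t-1}$ sum to at most $\beta\sqrt n/2$ in absolute value. Each remaining nonzero term has its own index $j$, and $j\in H_r\cap D_{v_r}$, where $r$ is the first index with $j\in H_r$. There are at most $\beta n$ such $j$ for each $r$. Those with $r=1$ contribute at most $\sqrt{\beta n}$, by the Cauchy--Schwarz inequality. Those with a given $r\ge2$ contribute at most $\beta\sqrt n\lambda^{-(r-1)}$. Hence $|\ip x{\xi_\theta}|\le2\sqrt{\beta n}$ for every test vector, and $\|\Phi\xi_\theta\|_2\le4\sqrt{\beta n}<\sqrt k/4$. This gives \eqref{eq:small}.

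\medskip\noindent\emph{Step 4: counting the exceptional nodes.}
Call a downward path $v_1,\dots,v_t$ of non-root nodes a \emph{witness} if $t=1$ and $v_1$ is crowded. In case $\ext$, call it a witness also if an event in \eqref{eq:events} occurs for a test vector of $v_1$. Being a witness depends only on the draws at the path and its ancestors. Given all draws outside the subtree rooted at $v_1$, it has probability at most $e^{-c_1nt}$.

Call a non-root node \emph{bad} if a witness starts there, and \emph{good} otherwise. At most $2^ne^{-n/18}$ subsets of $[n]$ have size less than $n/3$. So, on the event \eqref{eq:reg}, Steps 1--3 and Proposition \ref{prop:facts}(1) show that a good node has at most $2^{n+1}e^{-c_1n}$ patterns.

Let $\cK$ be the set of bad nodes whose non-root ancestors are all bad. We bound $|\cK|$ by a counting argument of Peierls type. Repeatedly take an uncovered node of $\cK$ of least depth, and cover the nodes of a witness that starts there. The chosen paths are disjoint, since an earlier path that misses $v$ cannot enter the subtree rooted at $v$. Together with the root they form a subtree with $q\ge|\cK|$ non-root nodes.

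There are at most $(4\cdot2^W)^q$ such subtrees. Each has at most $2^q$ partitions into downward paths, because the starting nodes determine the partition. Fix one partition, and reveal the draws on its paths in order of the depth of their starting nodes. When a path is reached, the ancestors of its starting node have been revealed and the subtree of that node has not. So all the paths are witnesses with probability at most $e^{-c_1nq}\le e^{-5Wq}$. Consequently
\[
\PP(|\cK|\ge16^W)\le\sum_{q\ge16^W}(8\cdot2^We^{-5W})^q\le\exp(-16^W).
\]
Every leaf belongs to $\cK$, or to the subtree of a good node whose parent is the root or lies in $\cK$. If \eqref{eq:reg} holds and $|\cK|<16^W$, the number of patterns of all the $u_\theta$ is therefore at most
\[
16^W+16^W\cdot2^W\cdot2^{n+1}e^{-5W}<2^{n-1}.
\]

\medskip\noindent\emph{Step 5: all choices of $x_1,\dots,x_n$.}
The vectors $u_\theta$ lie in the deterministic set $\{0,\pm h_0,\dots,\pm h_L\}^d$. By Proposition \ref{prop:facts}(1), homogeneous halfspaces cut out at most $(2L+4)^{d^2}$ subsets of this set. So it suffices to consider $(2L+4)^{nd^2}$ deterministic tuples $(x_1,\dots,x_n)$. This number is at most $\exp(8^W)$, since $d\le W2^W$ and $L\le W$. By the union bound, with positive probability \eqref{eq:reg} holds and the $u_\theta$ have fewer than $2^{n-1}$ patterns on every tuple. The same is then true of the $-u_\theta$, so $\VC(\cC)<n$.
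\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Fix an outcome as in Lemma \ref{lem:tree}. On $E=\operatorname{span}\cC$ take the norm whose dual ball is the convex hull of $\cC$. Then $\B_0^*\subset\cC$, so $\VC(\B_0^*)\le V$. Put
\[
p=\frac{a_L}{a_0}=\frac{1000WL}d,\qquad\gamma=\frac1{10}\sqrt{\frac{pWL}N}.
\]
Since $d\le N$, we have $\gamma\le p$. Under $P_\theta$, let $J$ be uniform on $[d]$ with probability $1-\gamma$, and uniform on $D_\theta$ with probability $\gamma$. Let $Y$ be the orthogonal projection of the basis vector $e_J$ onto $E$, multiplied by an independent random sign. Its covariance $\Sigma_\theta$ is non-degenerate on $E$, and $\ip uY^2=u(J)^2$ for $u\in E$. For $\theta\ne\theta'$,
\begin{equation}\label{eq:sep}
u_\theta^T(\Sigma_\theta-\Sigma_{\theta'})u_\theta=\gamma\bigg(h_L^2-\frac1{|D_{\theta'}|}\sum_{j\in D_{\theta'}}u_\theta(j)^2\bigg).
\end{equation}
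By \eqref{eq:reg}, at least half of $D_{\theta'}$ lies outside $D_\theta$.

In case $\ext$, $u_\theta$ has entries $0,\pm1$ and zero set $D_\theta$. As $D_{\theta'}\not\subset D_\theta$, every other $u\in\cC$ satisfies $\ip{u_\theta}u<\|u_\theta\|_2^2$. Hence $\B_0^*=\cC$. By \eqref{eq:sep}, $\|\Sigma_\theta-\Sigma_{\theta'}\|_{\ext}\ge\gamma/2$. Moreover $u_{\theta'}(J)^2=1-\one_{D_{\theta'}}(J)$, so $\sigma_{\ext}^2\le2p+\gamma\le3p$ under every $P_\theta$.

In case $\op$, $u_\theta(j)^2\le h_L^2/2$ outside $D_\theta$, so $\|\Sigma_\theta-\Sigma_{\theta'}\|_{\op}\ge\gamma h_L^2/4$. For $u\in\cC$, under every $P_\theta$,
\[
\E\ip uY^4\le\frac1d\sum_{\ell=0}^L2Wa_\ell h_\ell^4+\gamma h_L^4\le5ph_L^4 .
\]
By convexity this holds for all $u\in\B^*$, so $\sigma_{\op}^2\le5ph_L^4$.

In both cases, rescale $Y$ by a common factor so that $\sigma_\bullet\le1$. The $2^{WL}$ covariance matrices are then separated by $c\gamma/\sqrt p\gtrsim\sqrt{WL/N}$. The $\chi^2$ divergence of the law of $J$ from the uniform law is at most $\gamma^2d/|D_\theta|\le2\gamma^2/p$. So $N$ samples carry at most $2N\gamma^2/p=WL/50$ nats of information about a uniform leaf $\theta$. By Fano's inequality, every rule misidentifies $\theta$ with probability at least $3/4$. Apply this to the rule that selects the $\Sigma_\theta$ closest to $\widehat\Sigma$, and use \eqref{eq:L}.
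\end{proof}

\subsection{Proof of Theorem \ref{thm:ent}}

We keep the assumptions of the theorem and write $\nu_u(i)=\bar u_i^4$. The first lemma says that, as far as large values at random coordinates are concerned, $\cC$ behaves like a set of $e^{CV}$ vectors.

\begin{lemma}\label{lem:moment}
Let $Z_1,\dots,Z_q$ be independent with law $Q$ on $[N]$, and let $f_u=(\nu_u/Q)^{1/4}$ on the support of $Q$. Then
\[
\E\sup_{u\in\cC}\prod_{k=1}^q\big(1\vee f_u(Z_k)\big)^{1/4}\le e^{2V+4q}.
\]
\end{lemma}

\begin{proof}
Let $t_k=2^{r_k}$, where the $r_k\ge0$ are integers. We first show that
\begin{equation}\label{eq:tail}
p:=\PP\big(\exists u\in\cC:\ 1\vee f_u(Z_k)\ge t_k\text{ for all }k\big)\le3^V\prod_{k=1}^q4t_k^{-1/2}.
\end{equation}
Indices with $r_k=0$ impose no condition, so we may assume that all $r_k\ge1$. Put $w_k(i)=Q(i)^{-1/4}$ if $bQ(i)^{-1/4}\ge t_k$, and $w_k(i)=0$ otherwise. Then
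\begin{equation}\label{eq:w}
f_u(i)\ge t_k\ \Longrightarrow\ |u_i|w_k(i)\ge t_k,\qquad\text{and}\qquad\big(|u_i|w_k(i)\big)\wedge t_k\le f_u(i).
\end{equation}
Also $\E f_u(Z_1)\le1$, by Jensen's inequality.

Let $J_k$ be the set of the $t_k/2$ vectors in $\{-1,1\}^{r_k}$ with first entry $1$. Draw independent points $Z_{k,j}\sim Q$ for $k\le q$ and $j\in J_k$, and put $\psi_{k,j}(u)=w_k(Z_{k,j})u_{Z_{k,j}}$. Call a tuple $(j_1,\dots,j_q)$ \emph{dominant} if some $u\in\cC$ satisfies
\[
|\psi_{k,j_k}(u)|>\sum_{j\in J_k\setminus\{j_k\}}|\psi_{k,j}(u)|\quad\text{for all }k .
\]
Fix a tuple and condition on the points $Z_{k,j_k}$. With probability $p$ there is $u$ with $f_u(Z_{k,j_k})\ge t_k$ for all $k$; fix one. By \eqref{eq:w}, the left side is at least $t_k$. By \eqref{eq:w} and Markov's inequality, the right side is less than $t_k$ with probability at least $1/2$, independently for each $k$. So the tuple is dominant with probability at least $2^{-q}p$.

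Now consider the $n=\sum_kr_k$ linear functionals $\sum_{j\in J_k}j(l)\psi_{k,j}$, where $k\le q$ and $l\le r_k$. If $u$ makes a tuple dominant, the signs at $u$ of the functionals in group $k$ form the vector $j_k$ or $-j_k$. Hence distinct dominant tuples give distinct patterns of $\cC$. There are $2^{n-q}$ tuples, so Proposition \ref{prop:facts}(1) yields $2^{n-2q}p\le3^V2^{n/2}$. This is \eqref{eq:tail}.

Summing over the dyadic ranges of $1\vee f_u(Z_k)$ bounds the expectation in the lemma by
\[
3^V\Big(\sum_{r\ge0}2^{(r+1)/4}\cdot4\cdot2^{-r/2}\Big)^q\le3^V30^q\le e^{2V+4q}.\qedhere
\]
\end{proof}

The next proof conditions on random samples and tracks a mutual information. This device is borrowed from the pinning arguments of Montanari \cite{Mon} and of Raghavendra and Tan \cite{RT}. Lemma \ref{lem:moment} makes the information decay geometrically here.

\begin{lemma}\label{lem:pin}
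Let $\cU\subset\cC$ be finite and nonempty, and let $0<\kappa<1$. For $u\in\cU$, let $\mu_u$ be a probability on $[N]$ with $\kappa\mu_u\le\nu_u$. There exist $\cU'\subset\cU$ and a probability $Q$ on $[N]$ such that
\[
\log\frac{|\cU|}{|\cU'|}\lesssim V\log\log A+\log\frac A\kappa,\qquad \mu_u\big\{i:\mu_u(i)\le(e/\kappa)^CQ(i)\big\}\ge\frac12\quad(u\in\cU').
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $\cU$. Given $U$, let $Z_1,Z_2,\dots$ be independent with law $\mu_U$. Write $Z^n=(Z_1,\dots,Z_n)$, and let $Q_n$ be the conditional law of $Z_{n+1}$ given $Z^n$. With $\mathrm H$ denoting Shannon entropy, put
\[
\iota_n=I(U;Z_{n+1}\mid Z^n)=\E\KL(\mu_U\|Q_n)=\mathrm H(Z_{n+1}\mid Z^n)-\mathrm H(Z_1\mid U).
\]
By exchangeability, $\iota_n$ is non-increasing. Comparing $\mu_U$ with the probability proportional to $\sup_u\nu_u$ gives $\iota_0\le\log(A/\kappa)$.

Given $Z^n$, consider the relative entropy of the law of $(Z_{n+1},\dots,Z_{n+q})$ with respect to $Q_n^{\otimes q}$. By the chain rule, its expectation is
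\[
\sum_{k=0}^{q-1}(\iota_n-\iota_{n+k})\le q(\iota_n-\iota_{n+q}).
\]
With $f_u=(\nu_u/Q_n)^{1/4}$ we have $\E\log f_U(Z_{n+k})\ge(\iota_n-\log(1/\kappa))/4$ for each $k\ge1$. Apply the variational inequality $\E_P\log F\le\KL(P\|P')+\log\E_{P'}F$, conditionally on $Z^n$, to the supremum $F$ in Lemma \ref{lem:moment}. This gives
\[
\frac q{16}\big(\iota_n-\log(1/\kappa)\big)\le q(\iota_n-\iota_{n+q})+2V+4q .
\]
Put $h_*=256\log(e/\kappa)$. Then
\[
\iota_{n+q}\le\frac{15}{16}\iota_n+\frac{h_*}{64}+\frac{2V}q .
\]

If $\iota_n\le h$ and $h\ge h_*$, the choice $q=\lceil128V/h\rceil$ gives $\iota_{n+q}\le31h/32$. Passing from $n$ to $n+q$ increases $I(U;Z^n)$ by at most $qh\le128V+h$. Start from $n=0$ and $h=h_*\vee\log(A/\kappa)\le h_*\log A$. After $O(\log\log A)$ rounds we reach an index $n$ with
\[
\iota_n\le h_*,\qquad I(U;Z^n)\lesssim V\log\log A+\log(A/\kappa).
\]

Let $\cU(Z^n)=\{u\in\cU:\KL(\mu_u\|Q_n)\le2h_*\}$. By Markov's inequality, $U\in\cU(Z^n)$ with probability at least $1/2$. If $U$ and $Z^n$ were independent, this probability would be at most $\beta=\max_z|\cU(z)|/|\cU|$. By data processing, $I(U;Z^n)\ge\frac12\log(1/\beta)-\log2$. Let $\cU'$ be a largest set $\cU(z)$, and let $Q$ be the corresponding value of $Q_n$. This proves the first assertion.

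For $u\in\cU'$ we have $\sum_i\mu_u(i)\log_+(\mu_u(i)/Q(i))\le2h_*+1$. By Markov's inequality, $\mu_u\le e^{4h_*+2}Q$ on a set of $\mu_u$-measure at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
Let $\cU\subset\cC$ be a finite set whose clipped vectors are $\eta$-separated. Put $\kappa=(\eta/4)^4/2$ and $J=\lceil\log_2(1/(2\kappa))\rceil$. We shrink $\cU$ and enlarge a vector $F\in\R_+^N$, starting from $F=0$. After round $j\le J$, every remaining $u$ will satisfy
\[
m_u:=\sum_i\nu_u(i)\one_{\nu_u(i)>F_i}\le2^{-j}.
\]
This holds for $j=0$. In round $j$, if at least half of the remaining vectors already satisfy it, keep those. Otherwise apply Lemma \ref{lem:pin} to the vectors with $m_u>2^{-j}\ge\kappa$, taking $\mu_u=m_u^{-1}\nu_u\one_{\nu_u>F}$. Keep the set $\cU'$ and add $(e/\kappa)^CQ$ to $F$. Since $\nu_u\le\mu_u$ on the support of $\mu_u$, this at least halves $m_u$.

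After $J$ rounds, $\sum_iF_i\le(e/\eta)^C$, and the log-cardinality has dropped by at most
\[
CJ\big(V\log\log A+\log(A/\kappa)\big).
\]
Clip coordinate $i$ of each remaining $\bar u$ at level $F_i^{1/4}$. This moves each vector by at most $\eta/4$ in $\ell_4$, so the new vectors are $\eta/2$-separated. They have envelope $F^{1/4}$, and pseudo-dimension at most $CV$ by Lemma \ref{lem:pdim}. By Proposition \ref{prop:facts}(2), there are at most $(e/\eta)^{CV}$ of them. Since $J$ and $\log(1/\kappa)$ are $O(\log(e/\eta))$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

Write $Pg=\E g(Y)$ and $P_kg=m^{-1}\sum_{i\in B_k}g(Y_i)$. Let $\Psi:[16,\infty)\to[1,\infty)$ be concave and non-decreasing. We say that a class $\cH$ of functions \emph{has entropy $\Psi$} if the following holds for all finite sequences $(y_i)$, all clipping levels, and all $R>0$, $A\ge16$ and $\eta\in(0,1)$. Whenever
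\[
\sup_{g\in\cH}\sum_i\bar g(y_i)^4\le R^4,\qquad\sum_i\sup_{g\in\cH}\bar g(y_i)^4\le AR^4,
\]
every set of vectors $(\bar g(y_i))_i$ that is $\eta R$-separated in $\ell_4$ has log-cardinality at most $\Psi(A)\log^2(e/\eta)$. The next lemma combines truncation with the block-counting argument of \cite{LM}.

\begin{lemma}\label{lem:mom}
Let $\cH$ have entropy $\Psi$. Suppose that $Pg^4\le s^2$ for all $g\in\cH$ and $P\sup_gg^4\le A_0s^2$, where $s>0$ and $A_0\ge1$. Put $\Gamma=\Psi(816(A_0\wedge m))$. If $K\ge C\Gamma$, then
\[
\E\sup_{g,g'\in\cH}\#\big\{k:|(P_k-P)(gg')|>Cs/\sqrt m\big\}\le K/50 .
\]
\end{lemma}

\begin{proof}
Sums over $i$ run over the $Km$ indices in the blocks. Clip at the level $b$ given by $b^4=800s^2m$, and put
\[
R^4=Kms^2+\sup_g\sum_i\bar g(Y_i)^4,\qquad A=16+\frac1{Kms^2}\sum_i\sup_g\bar g(Y_i)^4 .
\]
Then $\E A\le816(A_0\wedge m)$. By H\"older's inequality, the pairwise products of an $\eta R$-net of the clipped class in $\ell_4$ form a $2\eta R^2$-net of the products $\bar g\bar g'$ in $\ell_2$. Let $\epsilon_i$ be independent random signs. Dudley's integral, followed by the Cauchy--Schwarz and Jensen inequalities, gives
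\[
\Delta:=\E\sup_{g,g'}\Big|\sum_i\epsilon_i(\bar g\bar g')(Y_i)\Big|\lesssim\E\big[R^2\Psi(A)^{1/2}\big]\le(\Gamma\,\E R^4)^{1/2}.
\]
The map $t\mapsto t^2$ is $2b^2$-Lipschitz on $[0,b^2]$, and $b^4\le800\,\E R^4/K$. By symmetrization and contraction,
\[
\E R^4\le2Kms^2+Cb^2\Delta\le2Kms^2+C\sqrt{\Gamma/K}\;\E R^4 .
\]
As $R$ is bounded and $K\ge C\Gamma$, we obtain $\E R^4\le4Kms^2$, and hence $\Delta\lesssim Ks\sqrt m$.

The products $gg'$ and $\bar g\bar g'$ differ at no more than $2R^4/b^4$ sample points, and $\E(2R^4/b^4)\le K/100$. Their means differ by at most $P(g^4+g'^4)/b^2\le s/\sqrt m$. Finally, $\E|(P_k-P)(\bar g\bar g')|\le s/\sqrt m$. Symmetrization and contraction over the blocks, followed by symmetrization over the sample points, give
\[
\E\sup_{g,g'}\sum_k|(P_k-P)(\bar g\bar g')|\le\frac{Ks}{\sqrt m}+\frac{C\Delta}m\lesssim\frac{Ks}{\sqrt m}.
\]
For a large constant $C$, the supremum of the number of terms that exceed $Cs/\sqrt m$ thus has expectation at most $K/100$. Combining these estimates proves the lemma.
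\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Write $\sigma=\sigma_\bullet$. If $\sigma=0$, the uncontaminated blocks are exact and there is nothing to prove. Otherwise let $r=C\sigma/\sqrt m$, and let
\[
S=\sup_{u\otimes v\in T_\bullet}\#\big\{k:\big|(P_k-P)\big(\ip u\cdot\ip v\cdot\big)\big|>r\big\}.
\]
It suffices to show that $\E S\le K/10$. Indeed, the bounded difference inequality then gives $S\le K/10+K/4$ with probability at least $1-e^{-K/8}$. At most $\varepsilon N\le K/10$ blocks are contaminated. So, for every $U\in T_\bullet$, more than half of the numbers $[M_k,U]$ lie within $r$ of $[\Sigma,U]$, and so does their median. By the definition of the estimator, $\sup_{U\in T_\bullet}|[\widehat\Sigma_\bullet-\Sigma,U]|\le2r$. This supremum is at least $\|\widehat\Sigma_\bullet-\Sigma\|_\bullet$, and $m\ge N/(2K)$.

By Lemma \ref{lem:pdim} and the inequality $m\le N/V$,
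\begin{equation}\label{eq:logA}
\log\big(816(d^4\wedge m)\big)\lesssim\Lambda .
\end{equation}

\medskip\noindent\emph{Case $\ext$.}
For $u\in\B_0^*$ put $a=(u^T\Sigma u)^{1/2}$, $z(y)=|\ip uy|-a$ and $f_u(y)=\ip uy^2-a^2$. Then $f_u=z(z+2a)$ and $z+2a\ge|z|\vee a$. With $z_\pm$ the positive and negative parts of $z$,
\[
f_u=z_+^2+z_-^2+\big(\sqrt{2az_+}\big)^2-\big(\sqrt{2az_-}\big)^2 .
\]
Each of the four functions $g$ squared here satisfies $g^4\le4f_u^2$. As $u$ varies, each ranges over a class of pseudo-dimension at most $CV$, by Lemma \ref{lem:pdim}. By Proposition \ref{prop:facts}(2), these classes have entropy $\Psi(A)=CV\log A$.

The $f_u$ lie in a subspace of $L_2(P)$ of dimension at most $d^2$, and $Pf_u^2\le\sigma^2$. Expansion in an orthonormal basis gives $P\sup_uf_u^2\le d^2\sigma^2$. Apply Lemma \ref{lem:mom} to each class, with $s=2\sigma$ and $A_0=d^2$. By \eqref{eq:logA}, $\Gamma\lesssim\Gamma_{\ext}$. Hence $\E S\le4K/50$.

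\medskip\noindent\emph{Case $\op$.}
Fourth moments need not be bounded by a multiple of $\sigma^2$, so we first remove one direction. Let $u_0$ maximize $u^T\Sigma u$ over $\B^*$, with maximum $\lambda$. Put
\[
\zeta=\ip{u_0}Y,\qquad Y'=Y-\zeta\,\Sigma u_0/\lambda,\qquad\alpha_u=u^T\Sigma u_0/\lambda,\qquad g_u=\ip u{Y'}.
\]
For $u\in\B_0^*$ we have $|\alpha_u|\le1$ and $g_u=\ip{u-\alpha_uu_0}Y$, where $u-\alpha_uu_0\in2\B^*$. Also $\E\zeta g_u=0$ and $\E g_u^2\le\lambda$.

By polarization, $\Var(\ip wY\ip{w'}Y)\le4\sigma^2$ for $w,w'\in\B^*$. Hence $\Var(\zeta g_u)\le16\sigma^2$. By homogeneity, $\Var(g_u^2)\le16\sigma^2$. It follows that
\[
\lambda\,\E g_u^2=\E\zeta^2g_u^2-\operatorname{Cov}(\zeta^2,g_u^2)\le20\sigma^2,\qquad \E g_u^4\le16\sigma^2+\lambda\,\E g_u^2\le36\sigma^2 .
\]
Now decompose
\[
\ip uY\ip vY=\alpha_u\alpha_v\zeta^2+\alpha_u\zeta g_v+\alpha_v\zeta g_u+g_ug_v .
\]
For each term, consider the supremum over $u,v$ of the number of blocks whose average deviates from the mean by more than $C\sigma/\sqrt m$. We show that its expectation is at most $K/50$.

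For the first term, this is Chebyshev's inequality. For the second and third terms, note that $P_k(\zeta g_u)=\ip u{Z_k}$, where the vectors $Z_k=P_k(\zeta Y')$ are i.i.d.\ and centred. The claim follows from Chebyshev's inequality, Lemma \ref{lem:pdim} and Proposition \ref{prop:facts}(3), since $K\ge CV$.

For the last term, the restriction of $\{g_u\}$ to any finite sequence of points is a linear image of $\B_0^*$. By Theorem \ref{thm:ent}, this class has entropy $\Psi(A)=C(V\log\log A+\log A)$. It lies in a subspace of $L_4(P)$ of dimension at most $d$, so expansion in an Auerbach basis gives $\E\sup_ug_u^4\le36d^4\sigma^2$. Apply Lemma \ref{lem:mom} with $s=6\sigma$ and $A_0=d^4$. By \eqref{eq:logA}, $\Gamma\lesssim V\log(e\Lambda)+\Lambda\lesssim\Gamma_{\op}$. Again $\E S\le4K/50$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

For the upper bound, take $K=\lceil C(\Gamma_\bullet+\log(1/\delta)+\varepsilon N)\rceil$ in Theorem \ref{thm:up}. The assumptions ensure that $K\le N$, because $\Gamma_\bullet\le V\log(eN/V)$.

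Theorem \ref{thm:low} gives the first term of the lower bound. The other two follow from the usual two-point argument in dimension one, where $\VC(\B_0^*)=1$. Let $Y$ be symmetric, with $Y^2=1$ under $P_0$ and $Y^2=1+q^{-1/2}B$ under $P_1$, where $B$ is Bernoulli with parameter $q$. Both laws have $\sigma_\bullet\le1$, and their variances differ by $\sqrt q$.

If $q=\log(1/(2\delta))/(2N)$, all $N$ copies of $B$ vanish with probability at least $2\delta$. If $q=\varepsilon/2>0$, then with probability at least $1/2\ge2\delta$ at most $\varepsilon N$ of them are nonzero, and the adversary can replace those observations by their signs. In either case, conditionally on an event of $P_1$-probability at least $2\delta$, the data have law $P_0^{\otimes N}$. Suppose that an estimator has error less than $\sqrt q/2$ with probability at least $1-\delta$ under $P_0$. Then under $P_1$ its error exceeds $\sqrt q/2$ with probability at least $2\delta(1-\delta)>\delta$.\qed

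\end{document}
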